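\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\begin{document}

\title{Selfish Cops with Little Memory:\\ Capturing Equilibria, and a Three-Player Game with No Deterministic Positional Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of Selfish Cops and Active Robber (SCAR), $N-1$ independent cops chase a robber on a graph. Payoffs are discounted by $\gamma$, and the cops who miss the capture share a fraction $\varepsilon$ of the reward. Konstantinidis and Kehagias stated that SCAR always has a Nash equilibrium (NE) in deterministic positional strategies. We show that this fails for $N=3$ whenever $0<\varepsilon<\gamma^{14}/2$, even on a cop-win graph and for a single initial state. We then prove the best possible replacement for $N=3$: on every graph, for all parameters and every initial state, there is a deterministic NE in which the robber is positional and the cops remember one bit. For every $N\geq3$, a positional robber and three memory states per cop give one profile which is a NE from all initial states. These equilibria end in capture whenever cooperating cops can force capture.
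\end{abstract}

\section{Introduction}

In this paper we determine how much memory is needed for deterministic equilibrium play in three-player \emph{Selfish Cops and Active Robber} (SCAR), and we bound it by a constant for any number of players. SCAR was introduced by Konstantinidis and Kehagias \cite{KK}. It has the moves of the \emph{cops and robbers} (CR) game \cite{NW}, but each of the $N-1$ cops maximizes his own payoff. All cops want an early capture, and each would like to make it himself.

The main theorem of \cite{KK} (Theorems 4.1 and 5.1 there) asserts that some deterministic positional profile is a Nash equilibrium (NE) from every initial state. The argument takes the randomized equilibrium given by Fink's theorem \cite{Fink} and replaces each lottery by a best move. This preserves the payoff of the player who moves, but it may change the payoffs of the others. We show that the conclusion itself is false, and we prove existence theorems which replace it and also guarantee capture.

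\begin{enumerate}
\item For $N=3$ and every initial state there is a deterministic NE in which the robber is positional and the cops remember only whether the robber has deviated (Theorem \ref{onebit}).
\item This bit cannot be removed. For $N=3$ and $0<\varepsilon<\gamma^{14}/2$ there are a cop-win graph and an initial state from which no deterministic positional profile is a NE (Theorem \ref{none}).
\item For every $N\geq3$ there is one deterministic profile which is a NE from all initial states, with a positional robber and three memory states per cop (Theorem \ref{three}).
\end{enumerate}

The first and third results hold for all graphs and parameters. Their equilibria are capturing whenever cooperating cops can force capture; from the other states no NE is capturing. The second result excludes more than the uniform, and hence subgame perfect, profile asserted in \cite{KK}. It also excludes profiles which are tailored to one initial state and sustained by non-credible threats.

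The threat strategies of \cite[Theorems 5.2 and 5.4]{KK} give a NE for each initial state, and a capturing one if the cop number is at most $N-1$. They use $N$ memory states for every player, including the robber. The cases in which they are positional are classified in \cite{KK2}. Threat strategies are a standard tool \cite{TR}, and we use them too. Our saving comes from finding a single threat which works against all the cops. For memory bounds in other games on graphs see \cite{BDS} and \cite{Main}; the latter gives bounds quadratic in the number of players for reachability and shortest path games.

Turn-based discounted games may lack deterministic stationary equilibria which are valid from all states \cite{ZGL}. Three-person games on digraphs with no positional NE from a given state appear in \cite{GO,BGMOV}. These examples choose the digraph and the payoffs freely. In SCAR the payoffs are prescribed, every step can be retraced, and every player can pass or refuse to cooperate. Most of our construction serves to exclude the extra equilibria which these options could create. Forcing the moves of the cops by means of escape routes is an idea familiar from hardness proofs for CR \cite{Mamino,Kinnersley}.

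Section \ref{prelim} contains the definitions. In Section \ref{aux} we study the game which remains when the robber's strategy is fixed. Section \ref{sec3p} treats three players and Section \ref{secNp} treats $N$ players. Section \ref{concl} lists open questions.

\section{Preliminaries}\label{prelim}

\subsection{Rules and Payoffs}

Let $G$ be a finite, simple, connected, undirected graph, and let $N\geq3$, $\gamma\in(0,1)$ and $\varepsilon\in[0,\frac1{N-1}]$. The players of $\Gamma_N(G|s_0,\gamma,\varepsilon)$ are the cops $C_1,\dots,C_{N-1}$ and the robber $R$, who is player $N$. A \emph{state} $(x^1,\dots,x^N,n)$ lists their vertices and the player $n$ who moves next. At time $0$ the state is $s_0$. In each turn one player stays in place or moves to an adjacent vertex, in the cyclic order $C_1,\dots,C_{N-1},R$.

The game ends at the first time $T$ at which some cops, the \emph{captors}, are on the robber's vertex. Then $R$ receives $-\gamma^T$. The captors share $(1-\varepsilon)\gamma^T$ equally and the other cops share $\varepsilon\gamma^T$ equally, except that if all cops are captors they share $\gamma^T$ equally. If there is no capture, $T=\infty$ and all payoffs are zero.

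\subsection{Strategies and Equilibria}

All strategies are deterministic. A strategy has \emph{$k$ memory states} if each move is determined by the current game state and the state of a $k$-state automaton which reads the transitions of the game. It is \emph{positional} if it has one memory state. A profile is a \emph{NE} if no player can increase his payoff by changing to any other strategy. It is \emph{capturing} if its play has $T<\infty$.

\subsection{The CR Game}

If the cops jointly minimize $T$ and $R$ maximizes it, we obtain a zero-sum game with optimal positional strategies \cite[Section 3]{KK}. That is, there are values $t(s)\in\{0,1,\dots,\infty\}$ and a positional profile $\widehat\sigma$ such that, from every state $s$:
\begin{enumerate}
\item[(CR1)] if the cops follow $\widehat\sigma$, the game lasts at most $t(s)$ turns;
\item[(CR2)] if $R$ follows $\widehat\sigma^N$, the game lasts at least $t(s)$ turns.
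\end{enumerate}
The strategy $\widehat\sigma^N$ never moves onto a cop, since staying in place is better. If $t(s_0)=\infty$, then $\widehat\sigma$ is a NE of SCAR, and no NE is capturing. A graph is \emph{cop-win} if one cop can force capture on it.

\section{The Cops' Game against a CR-Optimal Robber}\label{aux}

In this section $\varepsilon>0$ and $R$ follows $\widehat\sigma^N$. Let $\mathcal D$ be the digraph whose vertices are the states with at most one captor and whose arcs are the moves of the cops and the moves of $\widehat\sigma^N$. Its sinks are the capture states. A \emph{play} is a walk which is infinite or ends at a sink. Define $L\geq0$ by
\[
\gamma^L=\frac{\varepsilon}{(N-2)(1-\varepsilon)}.
\]
The \emph{cost} of a play to $C_n$ is its length if $C_n$ is the captor, and its length plus $L$ otherwise. His payoff is $(1-\varepsilon)\gamma^{\mathrm{cost}}$, so he minimizes cost. We first construct the common threat $\psi$.

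\begin{lemma}\label{labels}
There are labels $\lambda(s)\in\{0,1,\dots,N-1\}$, integers $\varphi(s)$ for the states with $\lambda(s)\neq0$, and a successor $\psi(s)$ of every non-sink $s$, with the following properties.
\begin{enumerate}
\item At a sink, $\lambda$ is the index of the captor and $\varphi=0$. Elsewhere $\lambda(\psi(s))=\lambda(s)$, and $\varphi(s)=1+\varphi(\psi(s))$ if $\lambda(s)\neq0$.
\item If $C_n$ moves at $s$ and $\lambda(s)\neq n$, no successor of $s$ has label $n$.
\item If $C_n$ moves at $s$ and $\lambda(s)\notin\{0,n\}$, every successor $s'$ has $\lambda(s')\neq0$ and $\varphi(s)\leq1+\varphi(s')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Label the sinks. Then, as long as possible, apply one of the following rules to an unlabeled state $s$.
\begin{itemize}
\item If $C_n$ moves at $s$ and some successor has label $n$, let $\psi(s)$ be such a successor.
\item If the first rule does not apply to $s$ and all its successors are labeled, let $\psi(s)$ be a successor with least $\varphi$.
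\end{itemize}
In both cases put $\lambda(s)=\lambda(\psi(s))$ and $\varphi(s)=1+\varphi(\psi(s))$. When the process stops, every remaining state $s$ has a remaining successor. Choose one as $\psi(s)$ and put $\lambda(s)=0$.

Property 1 is clear. A state as in property 3 was labeled by the second rule, which gives properties 2 and 3 for it. Property 2 holds at states with label $0$ because the first rule does not apply to them.
\end{proof}

Call an arc $s\to s'$ \emph{free} if $\lambda(s)=0$, or $\lambda(s')=\lambda(s)$, or the player who moves at $s$ is $C_{\lambda(s)}$. A free arc is \emph{heavy} if $\lambda(s)\neq0$ and $\lambda(s')\neq\lambda(s)$. Heavy arcs have weight $1+L$ and the other free arcs have weight $1$.

Let $\delta(s)$ be the least weight of a path of free arcs from $s$ to a sink, and let $\pi(s)$ be the next state on such a path. If there is no such path, $\delta(s)=\infty$ and $\pi(s)$ is any successor. The arcs of $\psi$ are free and not heavy, so $\delta\leq\varphi$ wherever $\lambda\neq0$. Put
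\[
v_n(s)=\begin{cases}\delta(s)&\text{if }\lambda(s)=n,\\ \delta(s)+L&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{values}
For every state $s$ of $\mathcal D$ and every cop $C_n$ the following hold.
\begin{enumerate}
\item If $t(s)<\infty$, then $\delta(s)<\infty$ and the play which follows $\pi$ from $s$ is finite.
\item The play which follows $\pi$ from $s$ costs $C_n$ at most $v_n(s)$.
\item Every play from $s$ in which the other players follow $\psi$ costs $C_n$ at least $v_n(s)$. Once such a play is at a label other than $n$, it never reaches label $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. By (CR1), $\mathcal D$ has a path from $s$ to a sink. Follow it to its first state with nonzero label, and then follow $\psi$. All these arcs are free, so $\delta(s)<\infty$. Each step of $\pi$ lowers $\delta$ by at least $1$.

2. We may assume $\delta(s)<\infty$. If the play has a heavy arc, its length is at most $\delta(s)-L$, so its cost is at most $\delta(s)$. Otherwise its length is $\delta(s)$, and if $\lambda(s)=n$ then the label never changes and $C_n$ is the captor.

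3. The second assertion follows from properties 1 and 2 of Lemma \ref{labels}. For the first, we may assume that the play has finite length $k$. If $C_n$ is the captor, all its labels are $n$. Its arcs are then free and not heavy, so $k\geq\delta(s)$.

Otherwise let $s'$ be the first state of the play with label outside $\{0,n\}$. By Lemma \ref{labels} all later labels are outside $\{0,n\}$, and the part after $s'$ has length at least $\varphi(s')\geq\delta(s')$. The part before $s'$ consists of free arcs. It has one heavy arc if $\lambda(s)=n$ and none otherwise. Hence $k+L\geq\delta(s)$ in the first case and $k\geq\delta(s)$ in the second. In both cases the cost $k+L$ is at least $v_n(s)$.
\end{proof}

\begin{remark}\label{zero}
For fixed $G$ and $N$, the profiles constructed in Theorems \ref{onebit} and \ref{three} below belong to a finite set which does not depend on $\varepsilon$. Hence one of them works for a sequence of values $\varepsilon\to0$. Payoffs are continuous in $\varepsilon$, so it also works for $\varepsilon=0$. In both proofs we may therefore assume $\varepsilon>0$.
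\end{remark}

\section{Three-Player SCAR}\label{sec3p}

\subsection{Existence of a NE with One Bit of Memory}

For two cops, the game on $\mathcal D$ is a two-person positive shortest path game. Boros, Elbassioni, Gurvich and Vyalyi \cite{BEGV} proved that such games have a positional NE, whose play may be infinite. We need a finite play, and we obtain it from the special form of the costs. As in \cite{BEGV}, the players follow a fixed path and use threats away from it.

\begin{theorem}\label{onebit}
For every $G$, $s_0$, $\gamma\in(0,1)$ and $\varepsilon\in[0,\frac12]$, the game $\Gamma_3(G|s_0,\gamma,\varepsilon)$ has a NE in which $R$ uses the positional strategy $\widehat\sigma^3$ and each cop has at most two memory states. This NE is capturing if and only if $t(s_0)<\infty$.
\end{theorem}

\begin{proof}
If $t(s_0)\in\{0,\infty\}$, take $\widehat\sigma$. Otherwise let $\Pi=(s_0,\dots,s_T)$ be the play which follows $\pi$; it is a path of least weight. As long as $R$ has followed $\widehat\sigma^3$, the cops follow $\pi$ at the states of $\Pi$ and $\psi$ at all other states. Once $R$ has deviated, they follow $\widehat\sigma$. The play of this profile is $\Pi$.

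If $R$ first deviates at $s_j$, he is captured by time $j+t(s_j)$, by (CR1). This is at most $T$, by (CR2).

Now let $C_n$ deviate, producing a play $\Pi'$ in $\mathcal D$, which we may assume finite. Since there are only two cops, every arc of $\mathcal D$ is free. Indeed, the arcs of $R$ preserve labels, and by Lemma \ref{labels} so do the arcs of a cop at a state carrying the other cop's label.

We claim that $\Pi'$ never visits $s_j$ before time $j$. It suffices to consider consecutive visits of $\Pi'$ to $\Pi$, at $s_i$ and then at $s_j$, and to show that the piece of $\Pi'$ between them has length at least $j-i$. This is clear if $j\leq i+1$. Otherwise $C_n$ moves at $s_i$, and the other players follow $\psi$ throughout the piece. A heavy arc of the piece must therefore leave label $n$. By Lemma \ref{values}(3) there is at most one such arc, and if there is one then $\lambda(s_i)=n\neq\lambda(s_j)$. In that case $(s_i,\dots,s_j)$ also has a heavy arc. So the piece has no more heavy arcs than $(s_i,\dots,s_j)$, and its weight is no smaller. The claim follows.

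Let $s_j$ be the last state of $\Pi'$ which lies on $\Pi$. Either it is the sink or $C_n$ moves there, and afterwards the others follow $\psi$. By the claim and Lemma \ref{values}(3), $\Pi'$ costs $C_n$ at least $j+v_n(s_j)$. By Lemma \ref{values}(2), $\Pi$ costs him at most this much.
\end{proof}

\subsection{Nonexistence of a Positional NE}

\begin{theorem}\label{none}
Let $\gamma\in(0,1)$ and $0<\varepsilon<\gamma^{14}/2$. There are a cop-win graph $G$ and a state $s_0$ such that $\Gamma_3(G|s_0,\gamma,\varepsilon)$ has no NE in deterministic positional strategies.
\end{theorem}

The graph is built around three decisions. Cop $C_2$ sends the robber towards a vertex $r_8$, either by a long route or by a short route through a vertex $r_6$. At $r_8$, cop $C_1$ either lets $C_2$ capture or sends the robber on to $r_6$. At $r_6$, the robber either heads for $r_8$ or takes an exit in which $C_1$ captures him. The only candidate equilibrium will be the long route. To sustain it, the robber must threaten one move at $r_6$ against $C_1$ and the other move against $C_2$. The rest of the graph keeps the players within this scheme.

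\subsubsection*{The graph}

Fix a positive integer $\ell$ with $\gamma^\ell<\varepsilon$ and let $K=\ell+20$. The graph consists of a \emph{core}, to which \emph{traps} are attached.

The core has \emph{rooms} $r_1,\dots,r_8$. We call $r_j$ a \emph{successor} of $r_i$ if $i\to j$ in the scheme
\[
1\to2\to3\to4\to5\to7,\qquad 3\to6,\qquad 6\to7\to8\to6.
\]
Room $r_i$ has sets of \emph{posts} $P_i=\{p_i\}$ and $Q_i=\{q_i\}$, meant for $C_1$ and $C_2$ respectively, except that
\[
Q_3=\{q_3,q_3'\},\qquad Q_6=\{q_6,q_6'\},\qquad P_8=\{p_8,p_8'\}.
\]
The core also contains vertices $u,u',o,o_1,o_2,h,h'$. The pairs in $P_i\times Q_i$ are the \emph{formations of $r_i$}. The pairs $(u,q_7)$ and $(u',q_7)$ are \emph{special formations}, belonging to no room. Finally, the core has a \emph{door} $e_F$ for every formation $F$. Let $E_i$ be the set of doors of the formations of $r_i$. The edges of the core are the following.
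\begin{enumerate}
\item Each set $\{r_i\}\cup P_i\cup Q_i\cup E_i$ is a clique.
\item If $i\to j$, then $\{r_i\}\cup E_i$ is completely joined to $\{r_j\}\cup P_j\cup Q_j$, and likewise $P_i$ to $P_j$ and $Q_i$ to $Q_j$.
\item The post $q_3$ \emph{blocks} $r_4$, the posts $q_3'$ and $p_8'$ block $r_6$, and $q_6'$ blocks $r_7$. A post which blocks $r_j$ is joined to all of $\{r_j\}\cup P_j\cup Q_j$.
\item The vertex $u$ is joined to $p_8$, and $u'$ to $p_8'$. The door of a special formation is joined to the two vertices of that formation and to $r_8$.
\item The vertex $o$ is joined to $o_1$ and to all doors. The vertex $o_1$ is joined to $u$, $u'$ and all of $\bigcup_iP_i$, and $o_2$ is joined to all of $\bigcup_iQ_i$.
\item The vertex $h'$ is joined to all other core vertices, and $h$ to all other core vertices except $o,o_1,o_2$.
\end{enumerate}

There are two types of trap. A \emph{tail of size $k$ on $A$} is a new path $y_1,\dots,y_k$ with $y_1$ joined to all of $A$. A \emph{strip of size $k$ on $(A,q)$} has new vertices $z_0,\dots,z_{2k}$, with $z_i$ adjacent to $z_j$ when $1\leq|i-j|\leq2$. Both $z_0$ and $z_1$ are joined to all of $A$, and $z_0$ is also joined to $q$. We attach the following traps.
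\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Name or range & Type & Size & Attached on\\\hline
\emph{door traps}, for each & strip & $5K$ & $(\{e_F,p,h\},q)$\\
formation $F=(p,q)$ & tail & $5K+1$ & $\{e_F,q,h\}$\\\hline
for each $i$ & tail & $4K$ & $\{r_i\}\cup P_i\cup E_i$\\
for each $p\in\bigcup_iP_i$ & tail & $4K$ & $\{p\}$\\\hline
for each $i$ & tail & $3K$ & $\{r_i\}\cup Q_i$\\
for each $q\in\bigcup_iQ_i$ & tail & $3K$ & $\{q\}$\\\hline
\emph{exit} $X_0$ & tail & $2K$ & $\{r_6,q_6\}$\\
\emph{exit} $X_1$ & tail & $K+4$ & $\{r_6\}$\\
\emph{exit} $X_2$ & strip & $K$ & $(\{r_8,p_8\},q_8)$\\\hline
\end{tabular}
\end{center}
The first vertex listed in the last column is the \emph{base} of the trap. It is adjacent to all other core vertices to which the trap is attached. This defines $G$.

The initial state is $s_0=(o_1,o_2,o,3)$. Thus $R$, $C_1$ and $C_2$ move at times congruent to $1$, $2$ and $0$ modulo $3$, respectively.

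\subsubsection*{Properties of the graph}

\begin{lemma}\label{trap}
Suppose $R$ steps from the core into a trap of size $k$ at time $a$.
\begin{enumerate}
\item A cop adjacent to the base can force capture within $k+1$ of his own moves in a tail, and within $k+2$ in a strip; in either case by time $a+3k+5$. In a strip on $(A,q)$, a cop at $q$ needs at most $k+1$ moves.
\item In a tail containing no cop, if $C_1$ is adjacent to the base, he can ensure that either capture occurs by time $a+4$, or he is a captor by time $a+3k+1$.
\item In a tail on $A$ containing no cop, if $R$ is not captured at time $a+1$ or $a+2$, he can ensure $T\geq a+3k+1$. This applies in particular if no cop is on $A$.
\item In a strip on $(A,q)$ containing no cop, if $R$ enters at $z_1$ while no cop is on $A$ and $C_1$ is not at $q$, he can ensure $T\geq a+3k+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The cop captures whenever he can. Otherwise he goes to the base and then along $y_1,y_2,\dots$ or $z_1,z_3,\dots$; from $q$ he goes along $z_0,z_2,\dots$ instead. The robber can neither return to the core nor pass the cop without coming within his reach. Once the cop is at $y_{k-1}$, $z_{2k-1}$ or $z_{2k-2}$ respectively, he captures with his next move.

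2. Use the same chase. If it lasts beyond time $a+4$, then after each move of $C_1$ the robber is at some $y_j$, cop $C_1$ is at $y_{j-1}$, and $C_2$ is further back. So $C_2$ cannot move onto $R$, and $R$ can move onto $C_2$ only at the vertex of $C_1$.

3. At time $a+2$ there is no cop in the tail. The robber runs to $y_k$ and waits there.

4. Give $z_j$ level $j$, the vertices of $A$ level $-1$, the vertex $q$ level $-2$, and all other vertices level $-3$. A move raises the level by at most $2$. After $j$ moves, $C_1$ has level at most $2j-3$ and $C_2$ at most $2j-2$. The robber is at $z_{2j-1}$ during their $j$-th moves, for $j\leq k$, and then goes to $z_{2k}$. He cannot be captured before move $k+1$ of $C_2$.
\end{proof}

\begin{lemma}\label{hub}
Suppose $R$ moves to (or stays at) a core vertex $v$ at time $a$, and some cop is adjacent to $h$. This cop can ensure that either capture occurs by time $a+8$, or at time $a+3$ the robber enters a trap attached to $v$, other than a door trap, with the cop adjacent to its base. Moreover, $G$ is cop-win.
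\end{lemma}

\begin{proof}
The cop moves to $h$. The robber's only safe replies are to enter a trap which is not a door trap, or to be at $o$, $o_1$ or $o_2$. No trap is attached to these three vertices, so in the second case the cop moves to $h'$ and captures with his next move.

For the last assertion, a single cop goes to $h'$. If he cannot capture next, $R$ is in a trap. The cop goes to its base and chases $R$ as in Lemma \ref{trap}(1).
\end{proof}

\begin{lemma}\label{kinds}
Every move of $R$ from $r_i$ is of one of the following kinds:
\begin{enumerate}
\item[(a)] to a successor of $r_i$;
\item[(b)] into an exit;
\item[(c)] to $P_j$ with $i\to j$, or into the tail of size $4K$; the new vertex is adjacent to all of $P_i\cup E_i$;
\item[(d)] to $Q_j$ with $i\to j$, or into the tail of size $3K$; the new vertex is adjacent to all of $Q_i$;
\item[(e)] a move after which a cop on any post of $r_i$ can force capture within $8$ turns.
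\end{enumerate}
\end{lemma}

\begin{proof}
The remaining destinations are the clique of $r_i$, the sets $\{r_j\}\cup E_j$ with $j\to i$, the posts which block $r_i$, the vertices $h,h'$ and, for $i=8$, the two special doors. All except the special doors are adjacent or equal to every post of $r_i$. Only door traps are attached to a special door, so Lemma \ref{hub} covers that case.
\end{proof}

We call the moves of kinds (c), (d) and (e) \emph{strays}. A move of kind (a) or (b) is \emph{proper} if its destination is adjacent to neither cop. All other moves from a room are \emph{improper}.

\subsubsection*{Proof of Theorem \ref{none}}

Suppose that $\sigma$ is a positional NE, and let $T$ be its capture time. A state is \emph{reachable} if $R$ can bring it about against $\sigma^1,\sigma^2$. We use three consequences of equilibrium.
\begin{enumerate}
\item[(N1)] Against $\sigma^1,\sigma^2$, the robber cannot make the game last beyond time $T$.
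\item[(N2)] If a cop has a deviation giving capture by time $\theta$, then $T<\theta+\ell$. Indeed, the deviation pays him at least $\varepsilon\gamma^\theta>\gamma^{\theta+\ell}$. Since $G$ is cop-win, it follows that $T<\infty$.
\item[(N3)] In the play of $\sigma$ the robber does not move onto a cop. So the only captor is the cop who moves at time $T$, and the other cop has no deviation giving an earlier capture.
\end{enumerate}

\medskip\noindent\textbf{Step 1.} \emph{For every formation $F$, the cops answer the first move $e_F$ by moving to $F$.}

Let $F=(p,q)$. With their first moves, neither cop can reach $e_F$, $h$ or a trap; also $C_1$ cannot reach $q$ and $C_2$ cannot reach $p$. If $C_1$ does not move to $p$, then $R$ can enter the strip of $e_F$ at time $4$. If $C_2$ does not move to $q$, then $R$ can enter its tail. By Lemma \ref{trap} and (N1), either event implies $T\geq15K+6$. We show that this inequality is impossible.

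The first move of $\sigma^3$ is to a door, since any other move gives $T\leq2$. Let this door be $e_F$, with $F=(p,q)$. Suppose a cop moves to his vertex of $F$. If $R$ does not then enter a door trap, this cop can force capture by time $12K+12$, by Lemmas \ref{trap} and \ref{hub}. If $R$ enters the strip, $C_1$ at $p$ can capture at once, and $C_2$ at $q$ can force capture by time $15K+6$. If $R$ enters the tail, $C_2$ at $q$ can capture at once, and $C_1$ at $p$ can use Lemma \ref{trap}(2). Hence
\[
C_1\text{ can secure }\tfrac12\gamma^{15K+8},\qquad C_2\text{ can secure }\varepsilon\gamma^{15K+6}.
\]
Suppose $T\geq15K+6$. If $C_2$ is the captor, $C_1$ receives at most $\varepsilon\gamma^{15K+6}<\frac12\gamma^{15K+8}$. If $C_1$ is the captor, then $T\geq15K+8$ and $C_2$ receives less than $\varepsilon\gamma^{15K+6}$. Both cases are impossible, which proves Step 1.

\medskip
A \emph{checkpoint} is a state $(p,q,r_j,1)$ in which either $(p,q)$ is a formation of some $r_i$ with $i\to j$ and $q$ does not block $r_j$, or $(p,q)$ is special and $j=8$. By Step 1, every checkpoint is reachable at time $4$. The list of edges shows that, at a checkpoint, $p$ has no neighbor in $E_j$ and $q$ has no neighbor in $\{r_j\}\cup P_j\cup E_j$. The only checkpoint at which $C_1$ can capture is
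\[
\beta=(p_8',q_8,r_6,1).
\]
From the checkpoint $(p_3,q_3,r_6,1)$ the robber can go on into $X_1$, so $T\geq3K$. By (N2),
\begin{equation}\label{early}
\text{no cop has a deviation giving capture by time }40.
\end{equation}
At time $4$, any move from the door which does not produce a checkpoint goes to $o$ or within reach of a cop. By Lemma \ref{hub} and (\ref{early}), the play of $\sigma$ is therefore at a checkpoint at time $4$.

\medskip\noindent\textbf{Step 2.} \emph{At every checkpoint with $R$ at $r_j$, cop $C_1$ captures or moves into $P_j$. If the cops are on a formation of $r_i$ and $R$ strays from $r_i$, then $C_2$ can force capture within $8$ turns against $\sigma^1$.}

Let $C_1$ deviate after time $4$ as follows. He captures whenever he can. Otherwise, when $R$ enters $r_j$, he moves into $P_j$, choosing $p_8'$ whenever that is possible. Since $p_8'$ blocks $r_6$, the robber passes through at most six rooms before he steps within reach of $C_1$ or makes a move not of kind (a). This happens by time $22$. Apart from door traps, the traps attached to vertices of $\bigcup_jQ_j$ have size at most $3K$. So by Lemmas \ref{trap}--\ref{kinds}, $C_1$ can force capture by time $9K+30$, whatever $C_2$ does. By (N2), $T<12K$.

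If at some checkpoint $C_1$ neither captured nor moved into $P_j$, then $R$ could enter the tail of size $4K$ at $r_j$ with no cop on $\{r_j\}\cup P_j\cup E_j$. This contradicts (N1).

For the second assertion only strays of kind (c) need attention. The state after such a stray is reachable, through the door of the formation. If $\sigma^1,\sigma^2$ did not capture in the next two turns, $R$ could run down a tail of size $4K$: either the one he is in, or the one attached only to the post on which he stands. This again contradicts (N1).

\medskip\noindent\textbf{Step 3.} \emph{At every checkpoint at which $C_1$ does not capture, the cops move to a formation of the robber's room.}

Let $C_2$ deviate after time $4$ as follows. He captures whenever he can. Otherwise, when $R$ enters $r_j$, he moves into $Q_j$, choosing $q_6'$ for $j=6$. By Step 2, each checkpoint then leads to capture or to a formation. Since $q_6'$ blocks $r_7$, the robber passes through at most seven rooms. By time $25$ he has been captured, stepped within reach of $C_2$, strayed, or entered an exit. By Step 2 and Lemma \ref{trap}(1), $C_2$ can force capture by time $6K+30$. Hence $T<9K$.

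If at some checkpoint $C_1$ moved into $P_j$ and $C_2$ did not move into $Q_j$, then $R$ could run down the tail of size $3K$ at $r_j$. This contradicts (N1) and proves Step 3.

\medskip
We record a consequence for the checkpoint
\[
\alpha=(p_7,q_7,r_8,1).
\]
By Step 3, applied to the special formations, both states $(p,q_7,r_8,2)$ with $p\in P_8$ are reachable, and in both $C_2$ moves to $q_8$. A stray of kind (d) must then be followed by capture within two turns under $\sigma^1,\sigma^2$, since otherwise $R$ could run down a tail of size $3K$. Therefore:
\begin{enumerate}
\item[$(\ast)$] If $C_1$ moves from $\alpha$ to either post in $P_8$, then $C_2$ moves to $q_8$. If $R$ then strays, $C_1$ can force capture within $8$ turns against $\sigma^2$.
\end{enumerate}

We can now describe the play of $\sigma$. While the moves of $R$ are proper, he enters $r_7$ at most once; otherwise the state $(p_7,q_7,r_7,3)$ would repeat and $T$ would be infinite. So he passes through at most seven rooms, entering the last by time $22$. By (\ref{early}) he makes no improper move, and hence he enters an exit by a proper move.

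Suppose $R$ enters a room at time $a$ and makes a proper move from it into $X_j$. By Lemma \ref{trap} he can make the game last until time $\tau_j(a)$, where
\[
\tau_0(a)=a+6K+4,\qquad \tau_1(a)=a+3K+16,\qquad \tau_2(a)=a+3K+5.
\]
If this happens in the play of $\sigma$, then $T=\tau_j(a)$. Indeed, by Lemma \ref{trap}(1), the cop who moves at time $\tau_j(a)$ can force capture by that time, and the other cop by time $\tau_j(a)+2$. By (N3), $T\leq\tau_j(a)+2$. If $T>\tau_j(a)$, the first of these cops is not the captor, which contradicts (N3).

\medskip\noindent\textbf{Step 4.} \emph{Cop $C_1$ moves to $p_8'$ at $\alpha$ and captures at $\beta$.}

Suppose not. Then from $\alpha$ the robber can go on to $r_6$ and bring about the state $(p_6,q_8,r_6,2)$. There $C_2$ must move to $q_6'$, since otherwise $R$ could circle through $r_6,r_7,r_8$ forever. By the route $r_4,r_5,r_7,r_8,r_6$, the robber can enter $r_6$ in this way at time $16$. Hence $T\geq\tau_0(16)$.

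This exceeds $\tau_1(22)$ and $\tau_2(22)$. So the play of $\sigma$ uses $X_0$, and it enters $r_6$ at time $16$ or later. Entries into $r_6$ from a door or from $r_3$ occur by time $10$. Thus the play comes from $r_8$, which it enters at a time between $13$ and $19$, and hence in state $\alpha$. Let $C_1$ move to $p_8'$ there. By $(\ast)$ and Lemma \ref{trap}(1), and since $p_8'$ blocks $r_6$, he can force capture by time $3K+27$. This contradicts (N2).

\medskip
Steps 2 and 4 give the following.
\begin{enumerate}
\item[$(\ast\ast)$] Suppose that, starting from a formation of $r_3$ or $r_6$ with $R$ in that room, $C_2$ moves into $Q_j$ whenever $R$ properly enters $r_j$. Then, against $\sigma^1$, he can force capture within $8$ turns of any improper move.
\end{enumerate}
Indeed, in such a play $C_1$ uses $p_8'$ and not $p_8$. So an improper move which is not a stray either ends next to $C_2$ or produces $\beta$.

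\medskip\noindent\textbf{Step 5.} \emph{Cop $C_2$ moves to $q_6$ at both $(p_6,q_3,r_6,2)$ and $(p_6,q_8,r_6,2)$.}

Both states are reachable. If he moves to $q_6'$ at one of them, then $T\geq\tau_0(4)$, so the play of $\sigma$ uses $X_0$. In the last room of that play let $C_2$ move to $q_6$ instead, and continue as in $(\ast\ast)$. The robber must enter $X_1$, or enter $X_2$ by way of $r_7$ and $r_8$, or make an improper move. In each case $C_2$ can force capture by time $3K+39$. This contradicts (N2).

\medskip\noindent\textbf{Step 6.} \emph{The contradiction.}

By Steps 4 and 5 the play of $\sigma$ uses $X_1$ or $X_2$, and it can pass from $r_8$ to $r_6$ only at time $7$, after the special formation $(u,q_7)$. Hence $T\leq\max\{\tau_1(7),\tau_2(16)\}=3K+23$, unless the play is one of the following two.
\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Play & Route of $R$ from time $4$ & $T$ & Captor\\\hline
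short & $r_2,r_3,r_6,X_1$ & $\tau_1(10)=3K+26$ & $C_1$\\
long & $r_2,r_3,r_4,r_5,r_7,r_8,X_2$ & $\tau_2(19)=3K+24$ & $C_2$\\\hline
\end{tabular}
\end{center}
The robber can bring about $\xi=(p_3,q_2,r_3,2)$ at time $8$. There $C_2$ moves to $q_3$ or $q_3'$, which opens the short or the long route respectively. By (N1), $T\geq3K+24$, so the play is short or long.

Suppose it is short. Let $C_2$ move to $q_3'$ at $\xi$ and continue as in $(\ast\ast)$. The only proper moves follow the long route, so he can force capture by time $3K+24<T$. This contradicts (N3).

So the play is long. Consider the move of $\sigma^3$ at $\eta=(p_6,q_6,r_6,3)$.
\begin{enumerate}
\item \emph{It does not enter $X_1$.} Let $C_2$ move to $q_3$ at $\xi$ and continue as in $(\ast\ast)$, using $q_6$. By (\ref{early}) the next two moves of $R$ are proper. So he moves to $r_6$, the state becomes $\eta$, and he moves to $r_7$. The state $(p_7,q_7,r_7,3)$ then occurs at time $15$, whereas in the long play it occurs at time $18$. By returning to $\sigma^2$, cop $C_2$ captures at time $T-3$ and gains.
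\item \emph{It enters $X_1$.} The long play is at $\alpha$ at time $19$. Let $C_1$ move to $p_8$ there. This post is adjacent to both entrances of $X_2$, so by $(\ast)$ and (\ref{early}) the robber moves to $r_6$. Let $C_1$ move to $p_6$. By Step 5 the state becomes $\eta$, and $R$ enters $X_1$ at time $25$. By Lemma \ref{trap}(2) and (\ref{early}), $C_1$ can be a captor by time $3K+38$. He receives at least $\frac12\gamma^{3K+38}>\varepsilon\gamma^{3K+24}$ and gains.
\end{enumerate}
In both cases $\sigma$ is not a NE. \qed

\begin{corollary}
The least $k$ such that every three-player SCAR game has a deterministic NE with at most $k$ memory states per player is $k=2$.
\end{corollary}

\begin{remark}
Theorem \ref{none} covers every $\varepsilon\in(0,\frac12)$ when $\gamma$ is close enough to $1$, and every $\gamma$ when $\varepsilon>0$ is small enough. Some restriction is needed. If $\gamma<\frac{\varepsilon}{1-\varepsilon}$, then $\widehat\sigma$ is a positional NE on every graph of cop number at most two \cite[Theorem 5.5]{KK}. That result does not depend on the use of Fink's theorem.
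\end{remark}

\section{$N$-Player SCAR}\label{secNp}

With three or more cops some arcs of $\mathcal D$ need not be free, so the proof of Theorem \ref{onebit} does not apply. One more memory state removes this difficulty, and it also removes the dependence on the initial state.

\begin{theorem}\label{three}
For every $N\geq3$, $G$, $\gamma\in(0,1)$ and $\varepsilon\in[0,\frac1{N-1}]$ there is a deterministic profile $\sigma_*$ such that:
\begin{enumerate}
\item $R$ uses the positional strategy $\widehat\sigma^N$ and each cop has at most three memory states;
\item $\sigma_*$ is a NE of $\Gamma_N(G|s_0,\gamma,\varepsilon)$ for every $s_0$;
\item $\sigma_*$ is capturing from $s_0$ if and only if $t(s_0)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $R$ follow $\widehat\sigma^N$, and let every cop follow
\[
\begin{cases}
\pi&\text{as long as nobody has deviated,}\\
\psi&\text{if the first player to deviate was a cop,}\\
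\widehat\sigma&\text{if the first player to deviate was }R.
\end{cases}
\]
This gives the first assertion. The third follows from Lemma \ref{values}(1) and (CR2).

For the second, fix $s_0$ and suppose one player deviates, for the first time at state $s$. If he is $C_n$, the rest of the play costs him at least $v_n(s)$ by Lemma \ref{values}(3). Without the deviation it costs him at most $v_n(s)$ by Lemma \ref{values}(2). If he is $R$, the game lasts at most $t(s)$ further turns by (CR1). Without the deviation it lasts at least $t(s)$ further turns by (CR2). So no deviation is profitable.
\end{proof}

\section{Conclusion}\label{concl}

Deterministic equilibria of SCAR may need memory, but the amount needed does not grow with the graph or with the number of players. The robber needs none, and the cops never need to know which of them has deviated. The following questions remain open.
\begin{enumerate}
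\item For $N\geq4$, does every initial state admit a deterministic positional NE? Our example does not extend simply by adding cops, since a spare cop can use his position as memory. If the answer is negative, do two memory states suffice?
\item For $N=3$, what is the exact set of parameters for which every graph and every initial state admit a deterministic positional NE? We do not claim that the exponent $14$ is optimal.
\end{enumerate}

\end{document}
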